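# How fine a grid does an ε-optimal concurrent flow need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienstock and Iyengar compute ε-optimal concurrent flows whose values lie on a very fine grid. We ask how coarse such a grid can be. We show that in any directed network with $N$ nodes, a fractional routing of source–sink demands of size at most 1 can be replaced, in expected polynomial time, by a routing with one path per demand that adds $O(N^{1/5}\log^{11}N)$ to the flow on each arc.

Consequently, if each commodity has a single source and the mesh divides the demands, the grid contains an ε-optimal flow once the thinnest arc, at the optimal load, holds $\epsilon^{-1}N^{1/5}$ grid units. Earlier rounding theorems give $\min\{\epsilon^{-2},\epsilon^{-1}N^{1/2}\}$, and we construct networks that need $\min\{\epsilon^{-2},\epsilon^{-1}N^{1/8}\}$. These three bounds omit logarithmic factors. Our rounding creates new paths. This is necessary, since no rounding that keeps the given paths, or that preserves costs, has an exponent below 1/4.

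## 1 Introduction

Let $G$ be a directed graph with $N$ nodes, no parallel arcs, and a capacity $u_e>0$ on each arc $e$. Commodity $k$ asks for $d_k$ units to be sent from $s_k$ to $t_k$, and $f_{k,e}$ is its flow on $e$. A commodity with one source and several sinks can be treated as several such pairs. The maximum concurrent flow problem is

$$\lambda^*=\min_f\lambda(f),\qquad \lambda(f)=\max_e\ \frac1{u_e}\sum_k f_{k,e},$$

and $f$ is *ε-optimal* if $\lambda(f)\le(1+\epsilon)\lambda^*$. Suppose that every demand is an integer multiple of $\sigma>0$. We call $f$ a *grid flow* if every $f_{k,e}$ is a multiple of $\sigma$, and we call

$$\rho=\lambda^*\min_e u_e/\sigma$$

the *resolution* of the grid. We want to know how large $\rho$ must be to guarantee an ε-optimal grid flow.

The question comes from Bienstock and Iyengar [BI04]. Their algorithm replaces quadratic subproblems by piecewise-linear ones, which it solves as integral min-cost flow problems. It returns the solution of a single subproblem rather than an average, so its output lies on a grid, with a very small mesh dictated by the analysis. It lowers the iteration count from $\epsilon^{-2}$ to $\epsilon^{-1}$ at the price of a factor polynomial in the size of the network. (See [S17, CGS25] for later running times.) The $\epsilon^{-2}$ lower bound that it escapes [KY98] is proved by showing that near-optimal solutions cannot be assembled from few pieces. It is therefore natural to ask what the same exchange costs for the resolution.

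We show that, for an absolute constant $C$,

$$\rho\ \ge\ C\,\epsilon^{-1}N^{1/5}\log^{11}N \tag{1}$$

always suffices (Theorem 5.1). For small $\epsilon$ and large $N$, a resolution of order

$$\min\{\epsilon^{-2},\ \epsilon^{-1}N^{1/8}\log^{-3/8}N\} \tag{2}$$

may fail (Theorem 5.2). The price is thus a power of $N$. Its exponent lies between 1/8 and 1/5, and we do not determine it.

Bound (1) follows from a rounding theorem for unequal demands (Corollary 2.2): if demands of size at most 1 can be routed fractionally, then they can be routed unsplittably after adding $O(N^{1/5}\log^{11}N)$ to every capacity.

Raghavan and Thompson [RT87] round with error $O(\sqrt{u_e\log N}+\log N)$, so a resolution of order $\epsilon^{-2}\log N$ suffices. By (2), this is optimal up to the logarithm once $N$ is slightly larger than $\epsilon^{-8}$. If the fractional paths have at most $h$ arcs, [KLR+87] gives error $O(h)$, and Banaszczyk's theorem [B98] gives $O^*(\sqrt h)$, where $O^*$ hides powers of $\log N$. The resulting $O^*(\sqrt N)$ is the best load-independent bound for general networks that we have found in the literature. Constant error is possible for a single source [DGG99] and in series-parallel digraphs [MSW24].

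Bodwin et al. [BDG+24] showed that unique shortest paths can have hereditary discrepancy $N^{1/4}$, up to logarithms. For flows, this rules out any exponent below 1/4 for a method that selects among the given paths, preserves expected loads, or preserves costs (Section 5.2). Our algorithm does none of these. It commits only to midpoints, and after each partial decision it reroutes all the flow using a little extra capacity. By duality, only length functions under which the current paths are nearly shortest can obstruct a decision. The main step is to show that such functions produce too few patterns of path lengths to obstruct them all.

Several ingredients come from earlier work.

- Finding a partial coloring by optimizing a random linear function is due to Eldan and Singh [ES18].
- Using whole paths as hubs is the idea behind the shortcuts and hopsets of Kogan and Parter [KP22].
- Recording the distances to a path through a few portals is due to Thorup [T04].
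- Our treatment of frequent node pairs resembles the compression scheme of [LM00].
- The lower bound combines a variant of the layered graphs of Bodwin and Hoppenworth [BH23], also used in [BDG+24], with a volume argument as in [LSV86].

The proofs are self-contained. The algorithm solves large linear programs and is not meant to compete with [BI04] in speed. We have not tried to minimize the power of the logarithm.

## 2 Outer loop: halving the paths

A *request* is a triple $(s,t,d)$ with $0<d\le1$, where $s=t$ is allowed. Paths are simple. For a real $h\ge1$ and a vector $u\ge0$, a list of requests is *$(h,u)$-routable* if it can be routed fractionally, on paths with at most $h$ arcs, with total flow at most $u_e$ on each arc. We write $u+\Delta$ for the vector with entries $u_e+\Delta$, and we put $L=\lceil\log_2N\rceil$.

Given a fractional routing, we first decompose it into paths and move to a vertex of the linear program in the path weights. That program has one equation per request and one capacity constraint per arc, so at most $N^2$ requests remain split. We fix the paths of the others and subtract their flow from $u$. Routing the remaining requests arbitrarily would add at most $N^2$ to any arc. We may therefore assume that $N$ exceeds any given constant.

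In Section 3 we prove the following.

**Theorem 2.1** *There are an integer $\Delta_1=O(L^{10}N^{1/5})$ and an algorithm SPLIT with the following property. Given at most $N^5$ requests $(s_k,t_k,d_k)$ that are $(h,u)$-routable for an integer $2\le h\le N$, it finds nodes $v_k$ such that the requests $(s_k,v_k,d_k)$ and $(v_k,t_k,d_k)$ are together $(\lfloor3h/4\rfloor,u+\Delta_1)$-routable. On rational data it runs in expected polynomial time.*

> **HALVING**
>
> **Input:** at most $N^2$ requests that are $(N,u)$-routable
>
> **set** $h\leftarrow N$.
>
> **while** $h\ge2$ **do**
> - run SPLIT and replace each request by its two halves.
> - **set** $h\leftarrow\lfloor3h/4\rfloor$ and $u\leftarrow u+\Delta_1$.
>
> **return** for each original request a path contained in the concatenation of its pieces.

**Corollary 2.2** *If requests $(s_k,t_k,d_k)$ can be routed fractionally within capacities $u$, then there are $s_k$–$t_k$ paths $P_k$ with*

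$$\sum_{k:\,e\in P_k}d_k\ \le\ u_e+O(N^{1/5}\log^{11}N)\qquad\text{for every arc }e.$$

*On rational data they can be found in expected polynomial time.*

**Proof:** HALVING performs at most $\log_{4/3}N\le3\log_2N$ iterations, so it never holds more than $N^5$ requests. When $h=1$, each request is trivial or is routed on the one arc joining its ends. The pieces of an original request form a walk, and shortening the walk to a path increases no flow. The capacities have grown by at most $3L\Delta_1$. ∎

The same bound holds for undirected graphs. Replace each edge by two opposite arcs, with capacities equal to the fractional flows in the two directions.

## 3 Inner loop: the SPLIT algorithm

An *option* is a pair $(k,v)$, meaning that request $k$ is cut at node $v$. It has a weight $x_{kv}\in[0,1]$. An option of positive weight has two *legs*, namely the requests $(s_k,v,d_kx_{kv})$ and $(v,t_k,d_kx_{kv})$. Let $R(x)$ be the list of all legs. A request is *undecided* if at least two of its options have positive weight.

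We use the parameters

$$\xi=N^{-8},\qquad S=C_1L^4,\qquad \eta=\frac1{10S},$$

where $C_1$ is an absolute integer constant chosen below. We also use the integer $\Delta_0=O(L^6N^{1/5})$ of Theorem 4.1, which satisfies $\Delta_0\ge3$.

### 3.1 Reducing the potential

Within each undecided request, group the options of positive weight into disjoint pairs, leaving out at most one. Let the pairs be $(o_i,o_i')$ for $1\le i\le n$, and put $\omega_i=\frac12\min\{x_{o_i},x_{o_i'}\}$. For $z\in[-1,1]^n$, obtain $x(z)$ from $x$ by adding $\omega_iz_i$ to the weight of $o_i$ and subtracting it from the weight of $o'_i$. Define

$$Z=\{z\in[-1,1]^n:\ R(x(z))\text{ and }R(x(-z))\text{ are each }((1+\eta)h,\,u+\Delta_0)\text{-routable}\}.$$

Progress is measured by the potential

$$\Phi(x)=\sum_{k\text{ undecided}}\ \sum_{v:\,x_{kv}>0}\ln(4x_{kv}/\xi).$$

> **ALGORITHM SPLIT**
>
> **Input:** at most $N^5$ requests that are $(h,u)$-routable
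>
> **compute** such a routing, and cut each of its paths at a middle node.
>
> **set** $x_{kv}\leftarrow$ the fraction of request $k$ cut at $v$, rounded down to a multiple of $\xi$.
>
> **set** $h\leftarrow\lceil h/2\rceil$.
>
> **while** some request is undecided **do**
> - form the pairs and the set $Z$.
> - **repeat** draw $g\in\{-1,1\}^n$ uniformly and let $z$ maximize $\langle g,z\rangle$ over $Z$, **until** $\langle g,z\rangle\ge n/(2600L)$.
> - **set** $x\leftarrow$ whichever of $x(z)$ and $x(-z)$ has the smaller potential.
> - round $x$ down to multiples of $\xi$.
> - **set** $h\leftarrow(1+\eta)h$ and $u\leftarrow u+\Delta_0$.
>
> **return** for each $k$ the node $v_k$ with $x_{kv_k}>0$.

At the start of every iteration, $R(x)$ is $(h,u)$-routable. The next result is proved in Section 3.2.

**Theorem 3.1** *If $R(x)$ is $(h,u)$-routable, then $\max_{z\in Z}\langle g,z\rangle\ge n/(2600L)$ for at least half of all $g\in\{-1,1\}^n$.*

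**Proof of Theorem 2.1:** An accepted $z$ satisfies $\|z\|_2^2\ge\langle g,z\rangle^2/n=\Omega(n/L^2)$. Using concavity for the larger weight of each pair, and direct computation for the smaller, we get

$$\tfrac12\big[\Phi(x(z))+\Phi(x(-z))\big]\le\Phi(x)+\tfrac12\sum_i\ln(1-z_i^2/4)\le\Phi(x)-\|z\|_2^2/8 .$$

The positive weights in $x(\pm z)$ are at least $\xi/2$, so all terms of the potential are positive. Rounding down therefore cannot increase it.

At the start of an iteration, $\Phi$ has between $2n$ and $3n$ terms, each between 1 and $O(L)$. Hence each iteration multiplies $\Phi$ by at most $1-\Omega(L^{-3})$. Initially $\Phi=O(N^6L)$, so there are $O(L^4)$ iterations. The constant here does not depend on $\eta$, and we choose $C_1$ so that there are at most $S$.

Let $h_0$ be the input value of $h$. At the end, the paths have at most $e^{1/10}\lceil h_0/2\rceil\le\frac98\lceil h_0/2\rceil$ arcs. Since this number of arcs is an integer and $h_0\ge2$, it is at most $\lfloor3h_0/4\rfloor$.

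Each request loses at most $(S+1)N\xi<1$ of its weight to rounding, so exactly one of its options survives. Raising the surviving weights to 1 adds at most $2N^5(S+1)N\xi\le1$ to any arc. Thus $\Delta_1=S\Delta_0+1$ suffices.

Finally, $Z$ is the projection of a linear program of polynomial size, with one copy of the nodes for each possible number of arcs traversed. Its coefficients have polynomial length because the weights are multiples of $\xi$. By Theorem 3.1, each iteration solves at most two such programs in expectation. ∎

### 3.2 Proof of Theorem 3.1

Keeping the current paths and changing the weights adds at most $n$ to any arc. So if $n\le3$, then $Z$ is the whole cube and we are done. Assume $n\ge4$.

**A sufficient condition for $z\in Z$.** Fix an $(h,u)$-routing of $R(x)$. For a leg $\alpha$, let $D_\alpha\le1$ be its size, and let $P_\alpha$ be a random path drawn in proportion to its flow. For arc lengths $\ell\ge0$, let $\mathrm{dist}_\alpha(\ell)$ be the least length of a path with the ends of $\alpha$ and at most $(1+\eta)h$ arcs. Put

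$$\bar\ell_\alpha=\mathbb E\,\ell(P_\alpha),\qquad \mathrm{ex}_\alpha(\ell)=\ell(P_\alpha)-\mathrm{dist}_\alpha(\ell)\ge0,\qquad \overline{\mathrm{ex}}_\alpha(\ell)=\mathbb E\,\mathrm{ex}_\alpha(\ell).$$

By Farkas' lemma, as in the feasibility criterion of [I71, OK71], leg sizes $D'\ge0$ are $((1+\eta)h,u+\Delta_0)$-routable if and only if

$$\sum_\alpha D'_\alpha\,\mathrm{dist}_\alpha(\ell)\le\langle u,\ell\rangle+\Delta_0\|\ell\|_1\qquad\text{for all }\ell\ge0. \tag{3}$$

Let $I$ be the set of the $4n$ legs of paired options. Define a linear map $A:\mathbb R^I\to\mathbb R^n$ as follows. If pair $i$ belongs to request $k$, then

$$(Ay)_i=d_k\omega_i\Big(\sum_{\alpha\text{ leg of }o_i}y_\alpha-\sum_{\alpha\text{ leg of }o'_i}y_\alpha\Big).$$

The choice of $\omega_i$ gives

$$\|Ay\|_1\le\tfrac12\sum_{\alpha\in I}D_\alpha|y_\alpha|. \tag{4}$$

Let $D'$ be the leg sizes of $x(z)$. We have $D'\ge D/2$ and $\sum_\alpha D_\alpha\bar\ell_\alpha\le\langle u,\ell\rangle$. The left side of (3) is therefore

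$$\sum_\alpha D'_\alpha\big(\bar\ell_\alpha-\overline{\mathrm{ex}}_\alpha(\ell)\big)\le\langle u,\ell\rangle+\langle z,A\bar\ell\rangle-\tfrac12\sum_{\alpha\in I}D_\alpha\overline{\mathrm{ex}}_\alpha(\ell).$$

So a point $z$ of the cube lies in $Z$ provided that, for all $\ell\ge0$,

$$|\langle z,A\bar\ell\rangle|\le\psi(\ell):=\Delta_0\|\ell\|_1+\tfrac12\sum_{\alpha\in I}D_\alpha\overline{\mathrm{ex}}_\alpha(\ell).$$

The function $\psi$ is positively homogeneous, and it is convex because $\mathrm{dist}_\alpha$ is concave. Hence $\mathcal C=\{A\bar\ell:\ell\ge0,\ \psi(\ell)\le1\}$ is compact and convex, and contains 0. Let $B_1$ be the unit ball of $\|\cdot\|_1$ in $\mathbb R^n$. We have shown that $Z$ contains the polar of $\mathrm{conv}(\mathcal C\cup-\mathcal C\cup B_1)$.

**Counting the bad objectives.** Put $\kappa=n/(2600L)$, and call $g$ *bad* if $\max_Z\langle g,z\rangle<\kappa$. By the bipolar theorem, a bad $g$ has $g/\kappa\in\mathcal C-\mathcal C+B_1$. For each bad $g$, fix $\ell^+,\ell^-\ge0$ with $\psi(\ell^\pm)\le1$ and

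$$\|g/\kappa-A\bar\ell^++A\bar\ell^-\|_1\le1. \tag{5}$$

The random variables $X^\pm=\frac12\sum_{\alpha\in I}D_\alpha\mathrm{ex}_\alpha(\ell^\pm)$ have mean at most 1, so $X^++X^-\le4$ with probability at least 1/2. Fix an outcome of the paths $(P_\alpha)_{\alpha\in I}$ for which this holds for at least half of the bad $g$.

Apply Theorem 4.1 to these $4n\le N^7$ paths, and divide the resulting set by $\Delta_0$. This gives a set $Y$, independent of $g$, with $|Y|\le2^{n/20}$. Since $\|\Delta_0\ell^\pm\|_1\le1$, there are $y^\pm\in Y$ with

$$|\ell^\pm(P_\alpha)-y^\pm_\alpha|\le30L\,\mathrm{ex}_\alpha(\ell^\pm)+r^\pm_\alpha,\qquad r^\pm\ge0,\quad\sum_\alpha r^\pm_\alpha\le1.$$

Also $|\bar\ell_\alpha-\ell(P_\alpha)|\le\overline{\mathrm{ex}}_\alpha(\ell)+\mathrm{ex}_\alpha(\ell)$. Hence (4) yields

$$\|A(\bar\ell^\pm-y^\pm)\|_1\le\tfrac32+(30L+1)X^\pm .$$

Combined with (5), this shows that at least half of the bad $g$ satisfy

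$$\|g-\kappa A(y^+-y^-)\|_1\le\kappa(120L+8)\le n/20 .$$

There are at most $2^{n/10}$ centers $\kappa A(y^+-y^-)$. Two sign vectors within distance $n/20$ of one center differ in at most $n/20$ positions. By the entropy bound for binomial sums, each center therefore accounts for at most $2^{0.29n}$ sign vectors. The number of bad $g$ is at most $2\cdot2^{0.39n}\le2^{n-1}$. ∎

## 4 Short descriptions of path lengths

Let $h\ge1$, and let $P_1,\dots,P_n$ be paths in $G$ with at most $h$ arcs each, where $n\le N^7$. For $\ell\ge0$, the *excess* $\mathrm{ex}_i(\ell)$ is $\ell(P_i)$ minus the least length of a path with the same ends and at most $(1+\eta)h$ arcs. Here $\eta=\Theta(L^{-4})$, as before. Allowing walks in place of paths does not change the excess.

The next theorem says that a small fraction of a bit per path is enough to estimate the lengths of nearly shortest paths.

**Theorem 4.1** *There is an integer $\Delta_0=O(L^6N^{1/5})$, at least 3 and depending only on $N$, with the following property. For every such list of paths there is a set $Y\subset\mathbb R^n$ with $|Y|\le2^{n/80}$ such that, for every $\ell\ge0$ with $\|\ell\|_1\le1$, some $y\in Y$ satisfies*

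$$|\ell(P_i)-y_i|\le30L\,\mathrm{ex}_i(\ell)+r_i\quad(1\le i\le n),\qquad r\ge0,\quad\sum_ir_i\le\Delta_0 .$$

The proof uses a combinatorial fact that does not involve lengths. It is established in the Appendix.

**Lemma 4.2** *Let $b,\theta\ge1$, and consider a list of $n'\le N^8$ paths. One can designate at most $n'L/\theta$ ordered node pairs as* shortcuts, *and $O(1+\theta L^4N/b^2)$ of the paths as* hubs, *so that the following hold.*

*(i) Each path either shares a node with a hub, or is written as a concatenation of* stretches *and single* loose *arcs. A stretch is a subpath whose ends form a shortcut.*

*(ii) The occurrences of loose arcs are of two kinds. Each path has at most $b$ occurrences of the first kind, and each arc of $G$ has at most $b$ occurrences of the second kind.*

### 4.1 Proof of Theorem 4.1

Put

$$\beta=C_2L,\qquad\theta=\beta L^3/\eta=O(L^8),\qquad b=L^9N^{2/5},$$

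where $C_2$ is a large constant. We will have $\Delta_0\ge\beta L$. If $n\le\Delta_0$, then $Y=\{0\}$ works, so assume $n>\Delta_0$.

Given $\ell$, we write a *record* from which $y$ can be computed. The record consists of four lists. Each has $O(n/\beta)$ entries of $O(L)$ bits, with constants independent of $C_2$. For large $C_2$ there are therefore at most $2^{n/80}$ records.

Except in Step 3, recorded lengths are rounded to multiples of $N^{-9}$. Each estimate $y_i$ will be a sum of $O(N)$ recorded numbers, so this rounding contributes at most 1 to $\sum_ir_i$. We ignore it below.

**Step 1: cutting the paths.** Let $\lambda_j=2^j\beta L/n$, and let $J$ be the least index with $\lambda_J\ge1$. Then $J\le7L+1$. There are arc sets $T_0\supseteq T_1\supseteq\dots\supseteq T_J=\emptyset$ with $|T_j|=O(L/\lambda_j)$ such that every subpath of a $P_i$ with length above $\lambda_j$ contains an arc of $T_j$.

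To see this, for each $j<J$ sample each arc $e$ with probability $\min\{1,10\ell_e\ln N/\lambda_j\}$. Each of the at most $N^9$ subpaths in question is missed with probability at most $N^{-10}$. Markov's inequality controls the size of the sample. Taking unions makes the sets nested.

The first list gives, for each arc of $T_0$, its name, its length, and the last set $T_j$ containing it. It has $O(n/\beta)$ entries.

On each $P_i$, delete the first and the last arc of $T_j$, for every $j$ for which there is one. The lengths of the deleted arcs are recorded. The pieces at the two ends of $P_i$, or all of $P_i$ if nothing was deleted, avoid $T_0$. We estimate their lengths by 0, with total error at most $2n\lambda_0=2\beta L$.

The other nonempty pieces are called *segments*. A segment has *level* $j$ in each of these cases:

- it lies between the first $T_j$-arc and the first $T_{j+1}$-arc;
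- it lies between the last $T_{j+1}$-arc and the last $T_j$-arc;
- $P_i$ avoids $T_{j+1}$, and the segment lies between the first and last $T_j$-arcs.

Each path has at most two segments per level. A segment of level $j$ starts at the head of a $T_j$-arc and ends at the tail of one. It avoids $T_{j+1}$, so its length is at most $2\lambda_j$.

Apply Lemma 4.2, by a fixed rule, to the segments of each level. The segments, shortcuts and hubs are all determined by the first list. Each level has at most $2nL/\theta$ shortcuts and at most

$$W=O(1+\theta L^4N/b^2)=O(L^{-6}N^{1/5})$$

hubs. Steps 2 and 3 treat the segments that meet no hub of their level, and Step 4 treats the rest.

**Step 2: stretches.** For each shortcut $(v,w)$ and each integer $a\ge0$ with $(1+\eta)^a\le2N$, record the least length of a $v$–$w$ path with at most $(1+\eta)^a$ arcs, if there is one. This second list has

$$O\big(J\cdot(nL/\theta)\cdot(L/\eta)\big)=O(n/\beta)$$

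entries.

Estimate a stretch with $m$ arcs by the entry for the least $a$ with $(1+\eta)^a\ge m$. This never overestimates. Replacing all the stretches of $P_i$ by the corresponding shortest paths gives a walk with at most $(1+\eta)h$ arcs. So the total error on the stretches of $P_i$ is at most $\mathrm{ex}_i(\ell)$.

**Step 3: loose arcs.** Put $\gamma=\beta/n$. Round each $\ell_e$, independently and without bias, to an adjacent multiple $\tilde\ell_e$ of $\gamma$. The expected number of nonzero values is at most $n/\beta$, and $\mathrm{Var}(\tilde\ell_e)\le\gamma\min\{\gamma,\ell_e\}$.

Let $E_i$ be the set of loose arcs of $P_i$. Bound the variance by $\gamma^2$ for occurrences of the first kind, and by $\gamma\ell_e$ for those of the second kind. This gives

$$\sum_i\mathrm{Var}\,\tilde\ell(E_i)\le2nJb\gamma^2+Jb\gamma\le3Jb\beta^2/n .$$

By Cauchy–Schwarz, $\mathbb E\sum_i|\tilde\ell(E_i)-\ell(E_i)|\le\beta\sqrt{3Jb}$. By Markov's inequality, some outcome has at most $3n/\beta$ nonzero values and total error at most

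$$3\beta\sqrt{3Jb}=O(L^6N^{1/5}).$$

The third list gives these nonzero values and their arcs.

**Step 4: segments that meet a hub.** For each such segment, fix a hub $H$ of its level and a common node $v$. Cut the segment at $v$ into a *front part* and a *back part*. We treat the front parts. The back parts are handled in the same way with all arcs reversed.

Put two front parts in one *group* if they agree in all of the following:

- their level, their first node, and their hub;
- the value $\lfloor 2m/(\eta h)\rfloor$, where $m$ is the number of arcs of the part;
- the value $\lfloor 2m'/(\eta h)\rfloor$, where $m'$ is the number of arcs of the hub before $v$.

Level $j$ has $O(|T_j|W\eta^{-2})$ groups. List the parts $F_1,F_2,\dots$ of a group so that their last nodes $v_1,v_2,\dots$ appear in order along the hub $H$. Define

$$p_0=0,\qquad p_a=\min_{1\le a'\le a}\ \big\{\ell(F_{a'})+\ell(H[v_{a'},v_a])\big\}.$$

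Suppose $F_a$ belongs to $P_i$. Replacing $F_a$ by $F_{a'}$ followed by $H[v_{a'},v_a]$ adds at most $\eta h$ arcs. Therefore

$$0\le\ell(F_a)-p_a\le\mathrm{ex}_i(\ell). \tag{6}$$

We also have $p_1\le2\lambda_j$, $\ell(H)\le2\lambda_j$, and $p_{a+1}\le p_a+\ell(H[v_a,v_{a+1}])$ for $a\ge1$. So the increases of the nonnegative sequence $p$ sum to at most $4\lambda_j$, and its total variation is at most $8\lambda_j$. Summed over all groups, front and back, the variation is at most a number

$$V=O(L^2W\eta^{-2})=O(L^4N^{1/5}).$$

Let $\tau=V\beta/n$. Scan each group in order, starting with reference value $p_0$. Whenever $p_a$ differs from the reference value by more than $\tau$, record the name of $F_a$ and the value $p_a$, and make $p_a$ the reference value. This fourth list has at most $V/\tau=n/\beta$ entries.

Estimate $\ell(F_a)$ by the reference value after position $a$. By (6), the error is at most $\mathrm{ex}_i(\ell)+\tau$. Each $P_i$ has at most $4J$ parts, so the terms $\tau$ contribute at most $4nJ\tau=O(L^6N^{1/5})$ in total.

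**Conclusion.** Let $y_i$ be the sum of the estimates for the pieces of $P_i$. In the error, $\mathrm{ex}_i(\ell)$ has coefficient at most $4J+1\le30L$. The other errors, summed over $i$, are $O(L^6N^{1/5})$. ∎

## 5 Concurrent flows on a grid

**Theorem 5.1** *Suppose that each commodity is a source–sink pair, that every demand is a multiple of $\sigma$, and that (1) holds. Then some grid flow is ε-optimal. On rational data one can be found in expected polynomial time.*

**Proof:** Decompose an optimal flow into paths. On each path, keep the largest multiple of $\sigma$ not exceeding its flow. What remains of a commodity is a multiple of $\sigma$, and is less than $\sigma$ times the number of its paths. After dividing by $\sigma$, regard the remainders as unit requests and apply Corollary 2.2. The flow on arc $e$ grows by $O(\sigma N^{1/5}\log^{11}N)$, which is at most $\epsilon\lambda^*u_e$ by (1). ∎

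For example, the same argument shows that a feasible instance with integer capacities and demands has a flow of load at most $1+\epsilon$ with common denominator $O^*(\epsilon^{-1}N^{1/5})$.

### 5.1 Networks that need a fine grid

**Theorem 5.2** *There is $c>0$ such that, for all sufficiently small $\epsilon$ and sufficiently large $N$, some acyclic instance with at most $N$ nodes, source–sink commodities and $\sigma=1$ has*

$$\rho\ge c\min\{\epsilon^{-2},\ \epsilon^{-1}N^{1/8}\log^{-3/8}N\}$$

*and no ε-optimal grid flow.*

This rests on the following lemma, which is proved in the Appendix.

**Lemma 5.3** *For every integer $q\ge2$ there is a layered digraph with $O(q^4\log^3q)$ nodes, a list of unit requests, and a fractional routing with arc flows $f_e\le q$, such that every unsplittable routing puts at least $f_e+\sqrt q/100$ on some arc $e$.*

**Proof of Theorem 5.2:** Take the largest $q\le(400\epsilon)^{-2}$ for which the graph of Lemma 5.3 has at most $N$ nodes. Let $U=\lfloor\sqrt q/(400\epsilon)\rfloor$, so that $U\ge q$. For each arc $e$, add a commodity of demand $U$ between its ends. As the graph is layered, this commodity can use only $e$. Set $u_e=f_e+U\in[U,2U]$.

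Every routing has total flow $\sum_eu_e$, and the given one meets each capacity exactly. Hence $\lambda^*=1$ and $\rho\ge U$, which is the stated bound. Every integral flow has load at least $1+\sqrt q/(200U)\ge1+2\epsilon$. ∎

### 5.2 Costs and general demand vectors

Corollary 2.2 cannot be made to preserve costs. In the construction of Appendix A.2, delete the second coordinate of $\Gamma$, and give each jump in layer $i$ the cost $\pi_i$. The graph now has $O(q^2\log^2q)$ nodes. The two designated paths of each request are its only cheapest paths. The estimates in the proof use only the first coordinate, so they still apply to routings on the designated paths.

A rounding that does not increase the cost therefore has error $\Omega(N^{1/4}/\sqrt{\log N})$. The same holds for a rounding that keeps the given paths, and for a randomized one that preserves expected arc flows. This is the lower bound of [BDG+24] in the language of flows.

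Theorem 5.1 also fails for commodities with many sources and many sinks, which [BI04] allows. Let $(H_{ik})$ be a Hadamard matrix of order $n\ge2$. Take nodes $a_i,b_i^{+1},b_i^{-1}$ for $i\in\mathbb Z_n$, with arcs from $a_i$ and from $a_{i+1}$ to both $b_i^{\pm1}$. Commodity $k$ has supply 1 at every $a_i$ and demand 1 at every $b_i^{H_{ik}}$.

Flow conservation forces commodity $k$ to send one common amount $y_k$ on all arcs $(a_i,b_i^{H_{ik}})$, and $1-y_k$ on all arcs $(a_{i+1},b_i^{H_{ik}})$. Start from $y_k=1/2$. An integral flow has $y_k=(1+\chi_k)/2$ with $\chi_k=\pm1$, and some $i$ has $|(H\chi)_i|\ge\sqrt n$. The changes on the two arcs $(a_i,b_i^{\pm1})$ differ by $(H\chi)_i/2$, and the arcs $(a_{i+1},b_i^{\pm1})$ change by the opposite amounts. So some arc gains at least $\sqrt n/4$, while $N=3n$.

## References

[B98] W. Banaszczyk. Balancing vectors and Gaussian measures of n-dimensional convex bodies. *Random Structures & Algorithms* 12, 1998.

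[BDG+24] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay and C. Wang. The discrepancy of shortest paths. *ICALP*, 2024. arXiv:2401.15781.

[BH23] G. Bodwin and G. Hoppenworth. Folklore sampling is optimal for exact hopsets: confirming the √n barrier. *FOCS*, 2023.

[BI04] D. Bienstock and G. Iyengar. Solving fractional packing problems in O\*(1/ε) iterations. *STOC*, 2004.

[CGS25] L. Chen, A. Graur and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

[DGG99] Y. Dinitz, N. Garg and M. Goemans. On the single-source unsplittable flow problem. *Combinatorica* 19, 1999.

[ES18] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms* 53, 2018.

[I71] M. Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. *J. Oper. Res. Soc. Japan* 13, 1971.

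[KLR+87] R. Karp, F. Leighton, R. Rivest, C. Thompson, U. Vazirani and V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica* 2, 1987.

[KP22] S. Kogan and M. Parter. New diameter-reducing shortcuts and directed hopsets: breaking the O(√n) barrier. *SODA*, 2022.

[KY98] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046.

[LM00] N. Larsson and A. Moffat. Off-line dictionary-based compression. *Proc. IEEE* 88, 2000.

[LSV86] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

[MSW24] M. Majthoub Almoghrabi, M. Skutella and P. Warode. Integer and unsplittable multiflows in series-parallel digraphs. arXiv:2412.05182.

[OK71] K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. *IEEE Trans. Circuit Theory* 18, 1971.

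[RT87] P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[S17] J. Sherman. Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. *STOC*, 2017.

[T04] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* 51, 2004.

## A Appendix

### A.1 Proof of Lemma 4.2

Initially every occurrence of an arc on a path is *live*. Let $m_P$ be the number of live arcs of $P$, and call $P$ *active* if $m_P\ge1$. A node is *live on $P$* if the arc of $P$ leaving it is live.

If $v$ and $w$ are live on $P$ and $v$ strictly precedes $w$, let $\delta_P(v,w)$ be the number of live arcs of $P[v,w]$ divided by $m_P$. Otherwise let $\delta_P(v,w)=0$. Put $\varphi=b^2/(16\theta L^3N)$.

While some path is active, apply the first available rule.

1. If an active path has $m_P\le b$, kill its live arcs.
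2. If a node is live on at least one and at most $b$ paths, kill the live arcs leaving it.
3. If $\sum_P\delta_P(v,w)\ge\theta$, make $(v,w)$ a shortcut. On each $P$ with $\delta_P(v,w)>0$, mark the subpath $P[v,w]$ and kill its live arcs.
4. If an active path shares a node with at least a fraction $\varphi$ of the active paths, make it a hub. Kill all live arcs of the paths that it meets, including its own.

We show below that some rule is always available. Granting this, the lemma follows quickly.

Rule 3 lowers $\sum_{P\text{ active}}\ln m_P$ by at least $\theta$, and no rule raises it. So there are at most $n'L/\theta$ shortcuts. There are at most $1+\varphi^{-1}\ln n'$ hubs.

At the moment it is marked, a subpath begins with a live arc and is followed by one. Every subpath marked earlier consists of dead arcs, so it lies inside the new one or is arc-disjoint from it. On a path that meets no hub, take the maximal marked subpaths as its stretches. Its other arcs were killed by Rule 1 or Rule 2. These are the two kinds of loose arcs. Each rule is applied at most once to a given path or node, so (ii) holds.

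**Some rule is always available.** Suppose that Rules 1–3 are not. Let $n_a$ be the number of active paths, and $N_a$ the number of nodes that are live on some path. There are at least $b\max\{n_a,N_a\}$ live occurrences.

Divide the active paths into at most $L$ classes according to $\lfloor\log_2m_P\rfloor$. Some class $\mathcal F$, of size $k\le n_a$, satisfies

$$E:=\sum_{P\in\mathcal F}m_P\ge\frac bL\max\{n_a,N_a\},\qquad\sum_{P\in\mathcal F}m_P^2\le\frac{2E^2}k. \tag{7}$$

For $P,Q\in\mathcal F$, let $I(P,Q)$ be the number of nodes live on both. Let $q_v$ be the number of paths in $\mathcal F$ on which $v$ is live, and $q_{vw}$ the number with $\delta_P(v,w)>0$. Then

$$\Sigma:=\sum_{P,Q}I(P,Q)=\sum_vq_v^2\ge E^2/N_a .$$

Since Rule 3 is unavailable, Cauchy–Schwarz gives $q_{vw}^2\le\theta\sum_P1/\delta_P(v,w)$, where the sum is over the paths counted by $q_{vw}$. For a fixed $P$, the sum of $1/\delta_P(v,w)$ over its live pairs is

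$$\sum_{1\le i<j\le m_P}\frac{m_P}{j-i}\le Lm_P^2 .$$

Using (7), we obtain

$$\sum_{P,Q}I(P,Q)^2=\Sigma+\sum_{v\ne w}(q_{vw}+q_{wv})^2\le\Sigma+4\sum_{v\ne w}q_{vw}^2\le\Sigma+\frac{8\theta LE^2}k .$$

By Cauchy–Schwarz again, at least $\Sigma^2/(\Sigma+8\theta LE^2/k)$ ordered pairs $(P,Q)$ share a node. Dividing by $k$, some path meets at least

$$\min\Big\{\frac{E^2}{2kN_a},\ \frac{E^2}{16\theta LN_a^2}\Big\}$$

active paths. By (7), $E^2\ge b^2n_a^2/L^2$ and $E^2\ge b^2n_aN_a/L^2$. Both terms are therefore at least $\varphi n_a$, and Rule 4 is available. ∎

### A.2 Proof of Lemma 5.3

**The paths.** Let $R=\lceil32q(1+\ln q)\rceil$ and $\Gamma=\mathbb Z_{R+1}\times\mathbb Z_{Rq+1}$. Draw $\pi_1,\dots,\pi_R$ independently and uniformly from $\{1,\dots,q\}$. Take nodes $(i,\gamma)$ for $0\le i\le R$ and $\gamma\in\Gamma$. From $(i-1,\gamma)$ there is an arc to $(i,\gamma)$, and another, called a *jump*, to $(i,\gamma+(1,\pi_i))$.

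For $1\le a\le q$, the path $P(\gamma,a)$ starts at $(0,\gamma)$, ends in layer $R$, and jumps in layer $i$ exactly when $\pi_i\le a$. There are $K=q|\Gamma|$ such paths, and each node lies on $q$ of them.

Each is the only path between its ends. Indeed, the ends determine both the number of jumps and the sum of their values $\pi_i$. The set $\{i:\pi_i\le a\}$ uniquely minimizes that sum among sets of its size.

**Their overlaps.** Let $B$ be the arc–path incidence matrix. Write $B^TB=R(I+F)$, where $F$ has zero diagonal.

Fix $P=P(\gamma,a)$, a value $a'\ne a$, and layers $i,j$. At most one path $P(\gamma',a')$ shares with $P$ its arcs in both layers. The difference between the first coordinates of the two paths is monotone and changes by at most $R$ in total, so they cannot separate and meet again. They must therefore make the same choice in every layer from $i$ to $j$. This has probability $(1-|a-a'|/q)^{|i-j|+1}$. Summing over $i,j$ and $a'$,

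$$\mathbb E\sum_{P'\ne P}|P\cap P'|^2\le\sum_{a'\neq a}\frac{2Rq}{|a-a'|}\le4Rq(1+\ln q)\le R^2/8 ,$$

where $|P\cap P'|$ counts common arcs.

Fix $\pi$ so that the squared entries of $F$ sum to at most $K/8$. Then at most $K/2$ eigenvalues of $F$ are below $-1/2$. Let $\Pi$ be the orthogonal projection onto the span of the other eigenvectors, and let $p\ge K/2$ be its rank. We have

$$\|Bw\|_2^2\ge\tfrac R2\|\Pi w\|_2^2\qquad\text{for all }w. \tag{8}$$

**A point far from all integer points.** By the Cauchy–Binet formula, the squares of the $p\times p$ minors of an orthonormal basis of the range of $\Pi$ sum to 1. There are at most $2^K$ minors, so $\Pi([0,1]^K)$ has $p$-dimensional volume at least $2^{-K/2}$.

A $p$-dimensional ball of radius $t$ has volume at most $(17.1\,t^2/p)^{p/2}$. For $t^2=p/1100$ this is less than $8^{-p}\le2^{-3K/2}$. So the $2^K$ closed balls of this radius around the points $\Pi z$, for $z\in\{0,1\}^K$, do not cover $\Pi([0,1]^K)$. Choose a rational $x\in[0,1]^K$ whose projection is uncovered. By (8),

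$$\|B(z-x)\|_2^2\ge RK/4400\qquad\text{for all }z\in\{0,1\}^K.$$

Since $B$ has $2R|\Gamma|$ rows, $\|B(z-x)\|_\infty\ge\sqrt{q/8800}\ge\sqrt q/100$.

**The instance.** Take two copies of the graph, and identify their first layers and their last layers. The result has $2R|\Gamma|=O(q^4\log^3q)$ nodes. For each of the $K$ paths $P$, create a unit request between its ends. This request has exactly two paths, one in each copy.

Route $x_P$ in the first copy and $1-x_P$ in the second, so that $f_e\le q$. An unsplittable routing corresponds to some $z\in\{0,1\}^K$. It changes the arc flows by $B(z-x)$ in the first copy and by $-B(z-x)$ in the second. Some arc therefore gains at least $\sqrt q/100$. ∎
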